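# Tight Memory–Recovery Trade-offs for Jaccard Similarity Estimation over Fully-Dynamic Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Jaccard similarity queries on subsets of a universe of size $N$ that change under insertions and deletions. We use the *Data Stream with Recovery* model of Clementi, Gualà, Pepè Sciarria and Straziota (WSDM'25), in which a set can be re-read at a cost proportional to its size. The stream is fixed in advance, but it may be *non-legal*: it may insert present elements and delete absent ones. For additive error $\varepsilon$ and failure probability $\delta$, let $k=\varepsilon^{-2}\log(1/\delta)$. Their buffered MinHash takes $O(k\log^2N)$ bits per set, at constant amortized recovery cost.

We determine how far this can be improved. Let $\rho$ be the expected amortized recovery cost. Assume that $\varepsilon,\delta,\rho$ are below small absolute constants and that $\log N\le k\le\rho N$. Then $\Theta(k/\rho)$ bits per set are necessary and sufficient, not counting hash functions shared by all sets. For legal streams the answer is $\Theta(k\log(1/\rho))$. For constant $\rho$, arbitrary updates thus cost only a constant factor in memory over the best static sketch. The lower bounds hold for every data structure, even one that shares memory among sets and makes recoveries at query time.

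## 1 Introduction

Similarity search in a large collection is usually run on short sketches of the items. When the items are subsets of $U=[N]$, the standard measure is the Jaccard similarity $J(A,B)=|A\cap B|/|A\cup B|$, and the standard sketch is MinHash [2]. It supports *Similarity Estimation* (SE) for a given pair. Through banding [16], it also supports *All Candidate Pairs* (ACP) queries, which list the pairs likely to exceed a similarity threshold.

Suppose that $m$ sets evolve under a stream of insertions and deletions. The stream is *legal* if every update changes its set. Legal streams can be handled by linear sketches [3, 24]. Non-legal streams arise, for example, when several sources report the same change. They break linear sketches, because the sketch cannot tell whether an update had any effect.

Clementi et al. [4] handle arbitrary streams by allowing *recovery queries*, which stream the current content of a set from external storage. Their $\ell$-buffered $k$-MinHash keeps $\ell=\Theta(\log N)$ candidates for each of $k$ hash functions, and is rebuilt when a buffer runs out. It occupies $O(k\log N)$ words and re-reads $O(1)$ elements per update, amortized and with high probability.

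This is one point on a trade-off between memory and recovery, and [4] proves no lower bound. We ask how much memory *any* sketch needs for a given accuracy and a given recovery budget.

### 1.1 Our Contribution

Let $k=\varepsilon^{-2}\log(1/\delta)$, so that $\Theta(k)$ MinHash values give error $\varepsilon$ with probability $1-\delta$. Let $\rho\le1$ bound the expected amortized recovery cost, and assume $k\le\rho N$. For inputs fixed in advance, and not counting shared hash functions, we prove the following.

- **Arbitrary streams.** $O((k+\log N)/\rho)$ bits per set suffice (Theorem 4.6).
- **Legal streams.** $O(k\log(2/\rho)+\log N)$ bits per set suffice (Theorem 4.8).
- **Lower bounds.** If $\varepsilon\le1/40$, $\delta\le1/100$ and $\rho\le1/50$, every data structure for $m\ge2$ sets needs $\Omega(mk/\rho)$ bits on arbitrary streams and $\Omega(mk\log(1/\rho))$ bits on legal ones (Theorem 5.3).

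The bounds match when $k\ge\log N$, that is, when a static sketch fills at least one word. In that range, for constant $\rho$, the memory of [4] can be reduced by a factor $\Theta(\log^2N)$ and no further. The amortized update time drops from $O(k\log N)$ to $O(k)$ in expectation. The bounds also give the price of non-legal updates. Halving the recovery traffic costs $O(k)$ extra bits per set on legal streams, whereas on arbitrary streams memory is inversely proportional to traffic.

Unlike [4], our sketch does not return the exact MinHash signature. It can still serve ACP queries: for any fixed $\gamma>0$, it provides signatures whose entries collide with probability $J\pm\gamma$, at $O(1/\rho)$ bits per entry (Corollary 4.7).

*Paper's Organization.* Section 2 fixes the model and the tools, and Section 3 compares our bounds with earlier ones. Section 4 describes and analyzes the sketch. Section 5 proves the lower bounds, and Section 6 lists open questions. The Appendix discusses further related work.

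## 2 Preliminaries

Logarithms are in base 2. Throughout, $\varepsilon,\delta\in(0,1/2]$, $\rho\in(0,1]$ and $k\le\rho N$. In particular, $\rho\ge1/N$.

An *input* is a sequence of updates and SE queries on $m$ initially empty sets. It is chosen independently of the algorithm's randomness, and queried pairs have nonempty union. A recovery query on $A$ streams the elements of $A$ in an order determined by the input, and costs $|A|+1$.

**Definition 2.1.** An *$(\varepsilon,\delta,\rho)$-solution* is a randomized data structure such that, on every input:

1. each SE query is answered within additive error $\varepsilon$ with probability at least $1-\delta$;
2. the expected total recovery cost is at most $\rho$ times the number of operations.

Its *memory* is the worst-case number of bits kept between operations, excluding read-only random bits. A solution *for legal streams* has to meet these conditions only on legal inputs.

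Our hash functions take values in the grid of multiples of $4^{-Q}$ in $[0,1)$. A *$t$-wise independent* function is a random polynomial of degree less than $t$ over the field with $4^Q$ elements, which we identify with the grid. Time bounds assume unit-cost arithmetic in this field. For $q\le Q$, a *cell of level $q$* is an interval $[c4^{-q},(c+1)4^{-q})\subseteq[0,1)$ with $c$ an integer.

We use two known results.

**Theorem 2.2 (Efron–Stein; [1, Theorem 3.1]).** *Let $f$ be a bounded function of finitely many independent variables. For each $x$, let $f_x$ be any bounded function of all the variables except the $x$-th. Then $\operatorname{Var}f\le\sum_x\mathbb E(f-f_x)^2$.*

**Theorem 2.3 ([10]).** *There is a constant $c$ such that the following holds for $0<\gamma\le1/2$. If $h$ is $t$-wise independent with $t\ge c\log(1/\gamma)$, and $|X|\le\gamma4^Q/c$, then each $x\in X$ is the unique minimizer of $h$ on $X$ with probability $(1\pm\gamma)/|X|$.*

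The next lemma is a form of the standard truncated inclusion–exclusion argument, as used in [10, 14].

**Lemma 2.4.** *Let $V\subseteq U$, and let $K$ be a union of cells of total length at most $4/|V|$. Let $F$ be a $[0,1]$-valued function of $H=\{(x,h(x)):x\in V,\ h(x)\in K\}$. The expectations of $F$ under $t$-wise independent and fully random $h$ differ by at most $2\cdot12^t/t!$.*

*Proof.* Extend $F$ by zero to all sets of pairs. Möbius inversion gives $F(H)=\sum_{G\subseteq H}f(G)$ with $|f(G)|\le2^{|G|}$. Let $F'$ retain only the terms with $|G|<t$. Then $F'$ has the same expectation under both distributions, and $F'=F$ when $|H|<t$. When $|H|\ge t$, the inequality $\binom{|H|}{i}\le\binom{|H|}{t}\binom ti$ gives
$$|F-F'|\le1+\sum_{i<t}2^i\binom{|H|}{i}\le3^t\binom{|H|}{t}.$$
Under either distribution, $\mathbb E\binom{|H|}{t}\le4^t/t!$. ∎

## 3 Comparison with previous solutions

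Table 1 compares the fully-dynamic solutions at equal accuracy.

| Sketch | Streams | Memory per set | Amortized recovery cost |
|---|---|---|---|
| Buffered MinHash [4] | arbitrary | $O(k\log^2N)$ bits | $O(1)$ |
| SE sketch of [3], repeated | legal | $O(k\log N)$ words | $0$ |
| Theorems 4.6 and 5.3 | arbitrary | $\Theta(k/\rho)$ bits | $\rho$ |
| Theorems 4.8 and 5.3 | legal | $\Theta(k\log(1/\rho))$ bits | $\rho$ |

*Table 1. The last two rows assume $\log N\le k\le\rho N$, $\varepsilon\le1/40$, $\delta\le1/100$ and $\rho\le1/50$.*

For static sets, $b$-bit MinHash [17] takes $O(k)$ bits but does not support updates. Pagh, Stöckel and Woodruff [22] proved it optimal for estimating the intersection of two sets.

Non-legal streams also appear, without recovery, in the *resettable* or *forget* model [5, 7, 18, 23]. There, counting the live elements with relative error needs linear space [23]. If a given fraction of the data is promised to survive, sampling works in space inversely proportional to that fraction, up to logarithmic factors [18, 23]. This is the closest precedent for our factor $1/\rho$. Sampling stores keys at $\log N$ bits each, or at about $\log(1/\varepsilon)$ bits each with standard fingerprinting. Our upper bound loses neither factor and needs no promise. Our lower bound covers structures that may recover at any time, and it is tight in $\varepsilon,\delta,\rho$ and $m$ together.

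For legal streams, the closest precedent is the bounded-deletion model of Jayaram and Woodruff [11]. There, distinct counting depends logarithmically on the surviving fraction. Theorem 4.8 combines their moving range of sampling levels with odd sketches [20, 24]. It serves mainly to make the contrast with arbitrary streams exact.

## 4 The ladder sketch

*Main Technical Ideas.* Hash a sample of the universe into a bitmap, where an insertion sets a bit and a deletion clears it. With $O(1)$ bits per sampled element, a constant fraction of the live elements may be erased by deletions of other elements. The bias depends on the order of the updates, so the fixed correction of $b$-bit MinHash does not apply. A bitmap fine enough to have bias $\varepsilon$ costs about $\log(1/\varepsilon)$ bits per element, even when compressed.

We estimate the bias instead. We keep a sequence of bitmaps, each four times finer than the previous one and covering half as large a sample. The difference between two consecutive resolutions has small variance, so the smaller sample suffices to estimate it. The differences telescope, and both the memory and the standard deviations form geometric series. This is the multilevel Monte Carlo principle [8, 9], applied to fingerprint length.

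The sampling rate must fall as updates accumulate, so the sketch becomes too coarse if the set is small compared with their number. An independent sketch, the *guard*, detects this and triggers a recovery.

### 4.1 Definitions and Properties

A *history* is a sequence of updates applied to the empty set. The *scale* of a history of length $W$ is the least integer $j\ge0$ with $4^j\ge W$. Our histories will have length at most $W_{\max}=64N/\rho+1$.

Fix a parameter $s=2^\Lambda\ge64$ that is a power of 4. Let $Q=\lceil\log_4W_{\max}\rceil+2\Lambda+2$. Let $h$ be $t$-wise independent, where $t$ is a sufficiently large constant times $\log s$. In particular, $2\cdot12^t/t!\le s^{-6}$.

**Definition 4.1 (Ladder).** At scale $j$, a *ladder* has a table $T_q$ for every level $q\ge j$. The table is a set of at most $c_{j,q}$ cells of level $q$ inside the *window* $[0,w_{j,q})$, where
$$w_{j,q}=\min\{1,\ s2^{-j-q}\},\qquad c_{j,q}=2s\,2^{-(q-j)/2}.$$
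Tables with $q>j+2\Lambda+2$ have capacity below 1. They are always empty and are not stored.

**The init operation** empties all tables and sets $W=0$.

**The insert and delete operations** on an element $x$ proceed as follows.

1. Increment $W$. If the scale grows, discard the lowest table and restrict the other tables to their new windows. Let $j$ be the resulting scale.
2. For each $q\ge j$ with $h(x)<w_{j,q}$, take the level-$q$ cell containing $h(x)$. Add it to $T_q$ for an insertion, and remove it for a deletion.
3. Empty every table that exceeds its capacity.

**Lemma 4.2.** *The tables of a ladder occupy $O(s)$ bits and can be updated in $O(s)$ time.*

*Proof.* Table $T_{j+i}$ has at most $2s2^{-i/2}$ members among the first $s2^i$ cells. Write the gaps between members in a prefix code of logarithmic length. By concavity of the logarithm, this takes $O(s2^{-i/2}(i+1))$ bits, which sums to $O(s)$ over $i$. An update evaluates $h$ once and rewrites the encoding. ∎

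For the analysis, define the *ideal table* $T_q^*$. It consists of all level-$q$ cells of $[0,1)$ such that the latest update hashing into the cell is an insertion. If the history produces the set $A$, then:

- **(P1)** every cell of $T_q^*$ contains $h(x)$ for some $x\in A$;
- **(P2)** if $x$ is the only element of the history hashing into a cell, that cell is in $T_q^*$ if and only if $x\in A$.

Tables may overflow many times during a long history. The next lemma shows that only the last few scales matter.

**Lemma 4.3.** *Fix a history of length at most $4^j$ and a level $q$ with $j\le q\le Q$. With probability at least $1-(\Lambda+1)/s$, the tables $T_q$ and $T_q^*$ agree on $[0,w_{j,q})$.*

*Proof.* Call an update *old* if its position in the history is at most $4^{j-\Lambda}$. Since $w_{j,q}\le s4^{-j}$, some old update hashes into $[0,w_{j,q})$ with probability at most $s4^{-\Lambda}=1/s$.

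Every other update is processed at a scale $j'$ with $j-\Lambda<j'\le j$. Fix such a $j'$ and let $i=q-j'$. Let $\nu$ count the distinct elements among the first $4^{j'}$ updates that hash below $w_{j',q}$. At scale $j'$ we always have $|T_q|\le\nu$. By pairwise independence, $\operatorname{Var}\nu\le\mathbb E\nu\le s2^{-i}$. Chebyshev's inequality gives
$$\Pr[\nu>2s2^{-i/2}]\le\frac{s2^{-i}}{s^22^{-i}}=\frac1s.$$

Suppose that none of these at most $\Lambda+1$ events occurs. Then only non-old updates reach $[0,w_{j,q})$. All of them are applied, since windows only shrink. Moreover, $T_q$ is never emptied while a non-old update is processed. The claim follows. ∎

**The estimate operation.** Take two ladders with the same $h$, built on histories of length at most $4^j$ that produce $A$ and $B$. Set
$$q_0=\max\{j,\Lambda-j\},\qquad q_1=j+\Lambda,\qquad w_q=w_{j,q}=s2^{-j-q}\quad(q_0\le q\le q_1).$$
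Let $I_q(w)$ be the number of level-$q$ cells in $[0,w)$ that belong to both ladders. We estimate $|A\cap B|$ by
$$Z(A,B)=\frac{I_{q_0}(w_{q_0})}{w_{q_0}}+\sum_{q=q_0+1}^{q_1}\frac{I_q(w_q)-I_{q-1}(w_q)}{w_q}.\tag{1}$$
For $q>q_0$, the length $w_q$ is a multiple of $4^{-(q-1)}$ and is at most $w_{q-1}$. So (1) reads only whole cells inside the windows. It can be evaluated in $O(s)$ time.

### 4.2 Performance Analysis over Arbitrary Streams

We first analyze (1) on fixed histories.

**Lemma 4.4.** *Fix two histories of length at most $4^j$, where $j\le\lceil\log_4W_{\max}\rceil$, that produce $A$ and $B$. For all $n\ge\max\{|A\cup B|,4^j/s\}$ and $\eta>0$,*
$$\Pr\Big[\big|Z(A,B)-|A\cap B|\big|>\eta n\Big]\le\frac{2000\cdot4^j}{\eta^2sn}+\frac{2(\Lambda+1)^2}{s}.$$

*Proof.* By Lemma 4.3, the second term pays for replacing all tables by ideal ones. By Markov's inequality, it then suffices to prove for ideal tables that
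$$\mathbb E\big(Z-|A\cap B|\big)^2\le2000\,\sigma^2,\qquad\text{where }\sigma^2=n4^j/s.\tag{2}$$
Let $V$ be the set of elements occurring in either history, so $|V|\le2\cdot4^j$. Assume first that $h$ is fully random.

Let $G(w)$ count the elements of $A\cap B$ that hash below $w$, and let $\Delta_q(w)=I_q(w)-G(w)$. This is a sum of one contribution per level-$q$ cell in $[0,w)$. By (P1) and (P2), a cell contributes zero unless it receives at least two elements of $V$, one of which is in $A\cup B$. In that case, its contribution is at most, in absolute value, the number of elements of $A\cup B$ that it receives.

*Bias.* All cells of a level are identically distributed, so $\mathbb EI_q(w)/w=\mathbb EI_q(1)$. Hence (1) telescopes to $\mathbb EZ=\mathbb EI_{q_1}(1)$. Counting colliding pairs gives
$$\big|\mathbb EZ-|A\cap B|\big|=|\mathbb E\Delta_{q_1}(1)|\le|A\cup B|\,|V|\,4^{-q_1}\le2|A\cup B|/s^2.$$
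Since $|A\cup B|\le\min\{n,2\cdot4^j\}$, the squared bias is at most $\sigma^2$.

*Variance.* Apply Theorem 2.2 to $f=\Delta_q(w)$, where $f_x$ is the value obtained after erasing $x$ from both histories. Erasing $x$ changes $f$ by at most 2. It changes nothing unless $h(x)<w$ and $x$ shares its cell with some $y\in V\setminus\{x\}$ such that $x$ or $y$ is in $A\cup B$. There are at most $4n4^j$ such ordered pairs $(x,y)$. Each lands in a common cell of $[0,w)$ with probability $w4^{-q}$. Therefore
$$\operatorname{Var}\Delta_q(w)\le16\,n\,w\,4^{j-q}.$$
The standard deviations of $\Delta_q(w_q)/w_q$ and $\Delta_{q-1}(w_q)/w_q$ are thus at most $4\sigma2^{-(q-j)/2}$ and $8\sigma2^{-(q-j)/2}$, respectively.

The variance of $G(w_{q_0})/w_{q_0}$ is at most $n(1-w_{q_0})/w_{q_0}$. This is at most $\sigma^2$, because $w_{q_0}$ equals either $1$ or $s4^{-j}$. Now write
$$Z=\frac{G(w_{q_0})+\Delta_{q_0}(w_{q_0})}{w_{q_0}}+\sum_{q=q_0+1}^{q_1}\frac{\Delta_q(w_q)-\Delta_{q-1}(w_q)}{w_q}.$$
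By the triangle inequality, the standard deviation of $Z$ is at most $\sigma(1+12\sum_{i\ge0}2^{-i/2})\le42\sigma$.

*Limited independence.* The estimator $Z$ is a linear combination of indicators, each determined by the elements hashing into one cell of level at least $j$. Its coefficients have total absolute value at most $2\sum_{q\le q_1}4^q\le3s^24^j$. Hence $(Z-|A\cap B|)^2$ is a combination of products of at most two indicators, with total absolute coefficient at most
$$16s^416^j\le16s^6\sigma^2.$$
Here we used $4^j\le sn$. Two such cells have total length at most $2\cdot4^{-j}\le4/|V|$, so Lemma 2.4 applies to each product. Passing to $t$-wise independence changes the left side of (2) by at most $16\sigma^2$. As $1+42^2+16\le2000$, inequality (2) follows. ∎

**The recovery rule.** All ladders of a set process the same history and share the counter $W$. A recovery re-initializes them and feeds them the recovered elements as insertions. These insertions begin the new history.

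The guard consists of $\Theta(\log(N/\delta))$ independent ladders with parameter $s=\Theta(1/\rho)$, both constants being sufficiently large. After each input update to $A$, let $j$ be the scale and let $\theta=\rho4^j/64$. Let $\hat a$ be the smaller of $N$ and the median of the guard's estimates $Z(A,A)$. The rule is:
$$\text{recover }A\text{ if and only if }\ \theta\ge1\ \text{ and }\ \hat a<\theta.$$
A recovery is forced when $\theta>N$, so histories have length at most $W_{\max}$, as promised.

Call a set *fresh* if its scale $j$ satisfies
$$4^j\le\frac{100}{\rho}\max\{1,|A|\}.\tag{3}$$

**Lemma 4.5.** *After any fixed operation, a given set is fresh with probability at least $1-\delta/(6N^2)$. The recovery cost of its first $L$ updates is at most $\rho L$, both in expectation and with probability at least $1-\delta$.*

*Proof.* Call an update *good* if the value $\hat a$ computed after it satisfies $|\hat a-|A||\le\frac14\max\{|A|,\theta\}$.

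The current history depends on the guard's hash functions, but only through the time of the last recovery. For a fixed update there are therefore at most $W_{\max}=O(N^2)$ candidate histories, each a fixed sequence. For each candidate, apply Lemma 4.4 with $B=A$, $n=\max\{|A|,\theta\}$ and $\eta=1/4$. Since $4^j/n\le64/\rho$, one ladder fails with probability at most $1/4$. Apply a Chernoff bound to the median and a union bound over the candidates. The update is then bad with probability at most $p=\delta/(6N^2)$.

*Freshness.* A set is fresh initially, just after a recovery, and whenever $\theta<1$. In the remaining case $\hat a\ge\theta$. If the update is good, this implies $|A|\ge3\theta/4$, which gives (3).

*Cost.* If a good update triggers a recovery, then $|A|<4\theta/3$ and $\theta\ge1$. Since $4^j<4W$, the recovery costs at most $7\theta/3\le\rho W/6$. A recovery after a bad update costs at most $N+1$.

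Let $C$ be the total cost and $f$ the number of bad updates. The lengths of all histories sum to at most $C+L$. Hence $C\le\rho(C+L)/6+(N+1)f$, and so
$$C\le\rho L/5+3Nf.$$
Finally, $\mathbb E[3Nf]\le3NpL\le\delta\rho L/2$. This bounds $\mathbb EC$, and Markov's inequality gives the other bound. ∎

Combining the lemmas gives our main upper bound.

**Theorem 4.6.** *For $\varepsilon,\delta\in(0,1/2]$, $\rho\in(0,1]$ and $k\le\rho N$, there is an $(\varepsilon,\delta,\rho)$-solution for arbitrary streams with these guarantees:*

- *Memory: $S=O((k+\log N)/\rho)$ bits per set. The shared hash functions take $O(\log(N/\delta)\log^2N)$ bits.*
- *Time: $O(S)$ expected amortized time per update, and $O(S)$ time per SE query. A query reads only the two sketches.*
- *Recovery: $L$ updates to a set cost at most $\rho L$, in expectation and with probability at least $1-\delta$.*

*Proof.* Each set keeps its guard and $O(\log(1/\delta))$ further ladders with parameter $s=\Theta(\varepsilon^{-2}/\rho)$. The hash functions of these ladders are independent of each other and of the guard's. All sets use the same functions. The memory, time and recovery bounds follow from Lemmas 4.2 and 4.5.

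Consider a query on $A,B$, and let $n=|A\cup B|$. Condition on the guard's hash functions. This fixes both histories, and both sets are fresh except with probability $\delta/2$. Let $j$ be the larger of the two scales, so that $4^j\le100n/\rho$.

For each of the further hash functions, evaluate (1) at scale $j$ and form
$$\frac{Z(A,B)}{Z(A,A)+Z(B,B)-Z(A,B)},$$
taking an arbitrary value if the denominator vanishes. Apply Lemma 4.4 with $\eta=\varepsilon/8$. If the constant in $s$ is large enough, all three estimates are within $\eta n$ of their targets with probability at least $3/4$. The ratio is then within $4\eta/(1-3\eta)\le\varepsilon$ of $J(A,B)$. We return the median of the ratios, which fails with probability at most $\delta/2$. ∎

### 4.3 Signatures for ACP Queries

Banding needs signatures whose entries collide independently, with probability close to the similarity. Each ladder can supply one such entry.

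**Corollary 4.7.** *Let $0<\gamma\le1/4$ and $r\ge1$. With $O(r\gamma^{-3}/\rho)$ additional bits per set and no additional recoveries, the solution of Theorem 4.6 can return an $r$-entry signature of each set. Condition on the guard's hash functions. For any two fresh nonempty sets $A,B$, the $r$ pairs of entries collide independently, each with probability $J(A,B)\pm\gamma$.*

*Proof.* It suffices to get error $O(\gamma)$ when $\gamma$ is a power of two. Use $r$ more independent ladders, with $s$ the least power of 4 above $100\gamma^{-3}/\rho$. Let $\langle y\rangle$ be $y$ truncated to its first $3\log(1/\gamma)$ significant binary digits, with $\langle0\rangle=0$. For a set at scale $j$, let $q=j+2\log(1/\gamma)$. Its entry is $\langle y\rangle$, where $y$ is the left endpoint of the first cell of $T_q$. The entry is 0 if the table is empty.

Let $n=|A|$. By freshness, $w_{j,q}\ge\min\{1,1/(\gamma n)\}$. Also $4^{-q}\le\gamma^4/n$. The following all hold except with probability $O(\gamma)$.

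- $T_q$ agrees with $T_q^*$ on its window, by Lemma 4.3.
- $\gamma/n\le\min h(A)<1/(\gamma n)$, by a union bound and Chebyshev's inequality.
- No element of $A$ that hashes below $1/(\gamma n)$ shares its level-$q$ cell with another element of the history. Indeed, the expected number of such pairs is $O(\gamma^{-1}4^{j-q})=O(\gamma^3)$.

By (P1) and (P2), the first cell of $T_q$ then contains $\min h(A)$. Its width is at most $\gamma^3\min h(A)$, so it determines all the retained digits. The entry therefore equals $\langle\min h(A)\rangle$. The same holds for $B$.

Let $n'=|A\cup B|$. By Theorem 2.3, with probability $J(A,B)\pm\gamma$, the minimizer of $h$ on $A\cup B$ is unique and lies in $A\cap B$. In that case the two truncated minima agree.

Otherwise, they can agree only if $\langle h(x)\rangle=\langle h(x')\rangle$ for a minimizer $x$ and some other $x'\in A\cup B$. Except with probability $\gamma$, we have $h(x)<1/(\gamma n')$, and then $0\le h(x')-h(x)<2\gamma^2/n'$. By pairwise independence, the expected number of pairs satisfying both inequalities is $O(\gamma)$. ∎

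### 4.4 Legal Streams

On a legal stream, a deletion can cancel the matching insertion. Tables for lower scales then stay useful, and keeping a few of them replaces the factor $1/\rho$.

**Theorem 4.8.** *For $\varepsilon,\delta\in(0,1/2]$, $\rho\in(0,1]$ and $k\le\rho N$, there is an $(\varepsilon,\delta,\rho)$-solution for legal streams with $O(k\log(2/\rho)+\log N)$ bits per set. Its recovery bound holds with probability 1.*

*Proof.* Maintain $|A|$ with a counter, and use $\hat a=|A|$ in the recovery rule. Every update is now good. By the proof of Lemma 4.5, sets are always fresh and $L$ updates cost at most $\rho L$.

Use $O(\log(1/\delta))$ ladders with $s=\Theta(\varepsilon^{-2})$, modified in two ways.

- Every update *flips* the membership of its cell.
- When the scale $j$ passes $q$, table $T_q$ is kept as a plain bitmap on $[0,w_{q,q})$. It has at most $s$ bits and continues to be updated. It is dropped when $4^j>(100/\rho)4^q$.

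Each ladder takes $O(s\log(2/\rho))$ bits. The ideal table now consists of the cells that receive an odd number of elements of $A$. The proof of Lemma 4.3, with $j=q$, applies unchanged to the first $4^q$ updates. Later updates are applied exactly. So a table that has not been dropped is ideal on $[0,w_{q,q})$, except with probability $(\Lambda+1)/s$.

For a query, let $n=\max\{|A|,|B|\}$, and let $q$ be least with $4^q\ge\max\{8n,s\}$. By freshness, neither set has dropped $T_q$. Put $w=s4^{-q}$. Either $w=1$ or $1/w<32n/s$, and in both cases $wn\ge1$.

Let $D=|A\triangle B|\le2n$. Let $F$ count the cells in $[0,w)$ on which the two ideal tables differ. For fully random $h$,
$$\mathbb E[F/w]=\varphi(D),\qquad\varphi(x)=\tfrac12\,4^q\big(1-(1-2\cdot4^{-q})^x\big).$$
On $[0,2n]$ we have $\varphi'\ge(1-2\cdot4^{-q})^{2n}\ge1/2$.

Let $G$ count the elements of $A\triangle B$ that hash below $w$. Then $\operatorname{Var}(G/w)=D(1-w)/w\le64n^2/s$. Erasing an element of $A\triangle B$ changes $F-G$ by at most 2, and only if it shares a cell of the window with another such element. Theorem 2.2 gives $\operatorname{Var}((F-G)/w)\le4D^2/s$. Thus
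$$\mathbb E(F/w-\varphi(D))^2=O(n^2/s).$$
Since $F$ is a sum of $s$ cell indicators, Lemma 2.4 shows that limited independence adds at most $4s^2\cdot s^{-6}/w^2\le n^2/s$.

Clip $F/w$ to $\varphi([0,2n])$ and invert $\varphi$. If the constant in $s$ is large enough, the result computed from the actual tables is within $\varepsilon n/2$ of $D$ with probability at least $3/4$. Finally,
$$J(A,B)=\frac{|A|+|B|-D}{|A|+|B|+D}$$
is $(2/n)$-Lipschitz in $D\ge0$. We return the median over the ladders. ∎

## 5 Lower Bounds

In this section $\varepsilon\le1/40$, $\delta\le1/100$, $\rho\le1/50$ and $m\ge2$. Fix an $(\varepsilon,\delta,\rho)$-solution with $S$ bits of memory in total. It may use unbounded time and workspace within an operation, and it may recover any set at any time. Recoveries list elements in increasing order.

We pack several independent instances into each set and use deletions to expose a random one. The budget is too small to pay for a recovery once the choice is known. Each instance uses the majority embedding of [12] with the large alphabet of [13]. We treat a recovery as an abort, in the spirit of [21]. The geometric weights for legal streams follow [11, 15].

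### 5.1 The Hard Input

Let $d$ be the largest odd integer not exceeding $(40\varepsilon)^{-2}$, and set
$$\beta=\frac1{3\sqrt d},\qquad P=\lceil1/\delta\rceil,\qquad\kappa=\lceil8\beta^{-2}\ln(2/\delta)\rceil.$$
Then $d=\Theta(\varepsilon^{-2})$, $\beta>12\varepsilon$ and $\kappa\le k$. Draw independent uniform vectors $R_{a,v}\in\{\pm1\}^\kappa$ for $a\in[d]$ and $v\in[P]$. For a word $x\in[P]^d$, let $z(x)$ be the coordinatewise majority of $R_{1,x_1},\dots,R_{d,x_d}$.

**Lemma 5.1.** *Fix $x,a,v$, and let $\alpha$ be the fraction of coordinates on which $z(x)$ and $R_{a,v}$ agree. With probability at least $1-\delta$, we have $\alpha\ge\frac12+\frac{3\beta}4$ if $v=x_a$, and $\alpha\le\frac12+\frac\beta4$ otherwise.*

*Proof.* The coordinates are independent. If $v\ne x_a$, each agrees with probability $1/2$. If $v=x_a$, each agrees with probability $\frac12+2^{-d}\binom{d-1}{(d-1)/2}\ge\frac12+\beta$. By Hoeffding's inequality, a deviation of $\beta/4$ has probability at most $2e^{-\kappa\beta^2/8}\le\delta$. ∎

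Define weights $\mu_g=1$ for arbitrary streams and $\mu_g=2^{g-1}$ for legal streams. Let $b$ be the largest integer such that
$$\mu:=\mu_1+\dots+\mu_b\le\frac1{50\rho}.$$
Then $b\ge1$, and $b$ is $\Theta(1/\rho)$ or $\Theta(\log(1/\rho))$, respectively.

Take disjoint blocks $U_g=\{g\}\times[\kappa]\times\{\pm1\}\times[\mu_g]$ for $g\in[b]$. They fit in $U$, because $2\kappa\mu\le k/\rho\le N$. Encode a vector $y\in\{\pm1\}^\kappa$ in block $g$ as
$$E_g(y)=\{(g,c,y_c,e):c\in[\kappa],\ e\in[\mu_g]\}.$$

Name the sets $A_1,\dots,A_{m-1},B$. Draw independent uniform words $X_{u,g}\in[P]^d$ for $u\in[m-1]$ and $g\in[b]$. The input first inserts $\bigcup_gE_g(z(X_{u,g}))$ into each $A_u$. It then performs $m'=\lceil(m-1)/2\rceil$ *rounds* of the following form.

1. Choose uniformly an index $u$ not used before, a block $g\in[b]$ and a position $a\in[d]$. Let $v=X_{u,g,a}$.
2. For arbitrary streams, delete from $A_u$ every element of every block other than $U_g$, whether present or not. For legal streams, delete $E_{g'}(z(X_{u,g'}))$ for all $g'>g$.
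3. Insert $E_g(R_{a,v})$ into $B$, query $J(A_u,B)$, and delete those elements from $B$.

In the second version the input is indeed legal.

At the query, let $\alpha$ be the agreement of $z(X_{u,g})$ with $R_{a,v}$. Then $|A_u\cap B|=\alpha|B|$, and so
$$J(A_u,B)=f_g(\alpha):=\frac{\alpha}{\lambda_g-\alpha}.$$
Here $\lambda_g=(|A_u|+|B|)/|B|$ equals $2$ for arbitrary streams and $3-2^{1-g}$ for legal streams. In both cases $f_g'\ge1/3$ on $[0,1]$. Since $\beta/12>\varepsilon$, comparing an $\varepsilon$-accurate answer with $f_g(\frac12+\frac\beta2)$ distinguishes the two cases of Lemma 5.1.

**Lemma 5.2.** *There is a round in which, with probability at least $9/10$, none of $A_1,\dots,A_{m-1}$ is recovered.*

*Proof.* There are $(m-1)\kappa\mu\le2m'\kappa\mu$ initial insertions. A round has at most $2\kappa\mu+1\le3\kappa\mu$ operations. The expected recovery cost is therefore at most $5\rho m'\kappa\mu\le m'\kappa/10$. Throughout the rounds, every $A_u$ has at least $\kappa$ elements. So the expected number of rounds that recover some $A_u$ is at most $m'/10$. ∎

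### 5.2 Memory Analysis

**Theorem 5.3.** *Let $\varepsilon\le1/40$, $\delta\le1/100$, $\rho\le1/50$, $k\le\rho N$ and $m\ge2$. Every $(\varepsilon,\delta,\rho)$-solution for $m$ sets has total memory $\Omega(mk/\rho)$ bits. Every such solution for legal streams has total memory $\Omega(mk\log(1/\rho))$ bits.*

*Proof.* Fix the round given by Lemma 5.2, and let $M$ be the memory at its start. Let $\Gamma$ consist of the solution's read-only random bits, all the vectors $R_{a,v}$, and the triples $(u,g,a)$ of the earlier rounds. The words $X$ are independent of $\Gamma$. For the present round, write
$$\iota=(u,g,a),\qquad\xi=X_{u,g,a},\qquad Y=(X_{u,g'})_{g'>g}.$$
We bound the mutual information $\mathcal I=I(\xi;M\mid\Gamma,\iota,Y)$ from both sides.

*Upper bound.* Condition on $\Gamma$. At least $(m-1)/2$ indices $u$ are unused. Order their symbols by $u$, then by decreasing $g$, then by $a$. For each possible $\iota$, all symbols of $Y$ precede $\xi$. The symbols are independent, so conditioning on all predecessors of $\xi$ can only increase its mutual information with $M$. By the chain rule, the resulting terms sum to at most $S$. As $\iota$ is uniform and independent of $(X,M)$ given $\Gamma$,
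$$\mathcal I\le\frac{2S}{(m-1)bd}.\tag{4}$$

*Lower bound.* Consider a test that receives $(M,\Gamma,\iota,Y)$ and a symbol $v\in[P]$. These determine the operations of steps 2 and 3. The test simulates the solution on them up to the query, starting from $M$. It serves recoveries of $B$ itself, and rejects if any other set is recovered. Otherwise, it accepts if and only if the answer exceeds $f_g(\frac12+\frac\beta2)$.

If $v=\xi$, the simulation follows the real round. By Lemmas 5.1 and 5.2 and the accuracy of the solution, the test accepts with probability
$$p_1\ge1-\tfrac1{10}-2\delta\ge0.88.$$

Now let $v$ be uniform and independent of everything else. The modified input is still independent of the solution's randomness, and it is still legal in the legal case. The test can accept only if $v=\xi$, or the conclusion of Lemma 5.1 fails, or the solution errs on this input. It therefore accepts with probability
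$$p_0\le1/P+2\delta\le3\delta.$$

The symbol $\xi$ is uniform and independent of $(\Gamma,\iota,Y)$. Hence $\mathcal I=I(\xi;M,\Gamma,\iota,Y)$, which is the relative entropy between the two input distributions of the test. By the data-processing inequality and $\delta\le1/100$,
$$\mathcal I\ge p_1\log\frac1{p_0}-1\ge0.88\log\frac1{3\delta}-1\ge\frac12\log\frac1\delta.\tag{5}$$

Together, (4) and (5) give $S\ge\frac14(m-1)\,b\,d\log(1/\delta)=\Omega(mbk)$. Substituting the two values of $b$ completes the proof. ∎

Two extensions cover the remaining values of $\rho$.

- If $0\le\rho<k/N\le1/50$, apply the theorem with $k/N$ in place of $\rho$. Arbitrary streams then need $\Omega(N)$ bits per set, so storing the characteristic vector is optimal.
- If $\rho>1/50$, consider solutions that recover a set only while updating it, as [4] and our sketches do. Run the proof with $b=1$. The rounds then never update any $A_u$, so Lemma 5.2 holds trivially, and $\Omega(k)$ bits per set are needed. Within this class, Theorems 4.6 and 4.8 are tight up to $\rho=1$ when $k\ge\log N$.

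## 6 Future Work

When $k=o(\log N)$, our bounds for arbitrary streams are $\Omega(k/\rho)$ and $O(\rho^{-1}\log N)$. The gap comes from the guard, which takes a union bound over all possible times of the last recovery. We do not know whether $O(k/\rho+\log N)$ bits always suffice.

We have made no attempt to optimize constants and have run no experiments. It would be useful to know at what accuracy a ladder becomes smaller than a sample with fixed-length fingerprints.

## References

[1] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

[2] A. Z. Broder. On the resemblance and containment of documents. *SEQUENCES*, 1997.

[3] M. Bury, C. Schwiegelshohn, M. Sorella. Similarity search for dynamic data streams. *IEEE Trans. Knowl. Data Eng.* 32, 2020.

[4] A. Clementi, L. Gualà, L. Pepè Sciarria, A. Straziota. Maintaining $k$-MinHash signatures over fully-dynamic data streams with recovery. *WSDM*, 2025. arXiv:2407.21614.

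[5] E. Cohen, E. Gribelyuk, J. Nelson, U. Stemmer. Adaptively robust resettable streaming. arXiv:2601.21989, 2026.

[6] C. Estan, G. Varghese, M. Fisk. Bitmap algorithms for counting active flows on high speed links. *IMC*, 2003.

[7] R. Gemulla, W. Lehner, P. J. Haas. A dip in the reservoir: maintaining sample synopses of evolving datasets. *VLDB*, 2006.

[8] M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research* 56, 2008.

[9] S. Heinrich. Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*, 2001.

[10] P. Indyk. A small approximately min-wise independent family of hash functions. *J. Algorithms* 38, 2001.

[11] R. Jayaram, D. P. Woodruff. Data streams with bounded deletions. *PODS*, 2018. arXiv:1803.08777.

[12] T. S. Jayram, R. Kumar, D. Sivakumar. The one-way communication complexity of Hamming distance. *Theory of Computing* 4, 2008.

[13] T. S. Jayram, D. P. Woodruff. Optimal bounds for Johnson–Lindenstrauss transforms and streaming problems with subconstant error. *ACM Trans. Algorithms* 9, 2013.

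[14] D. M. Kane, J. Nelson, D. P. Woodruff. An optimal algorithm for the distinct elements problem. *PODS*, 2010.

[15] D. M. Kane, J. Nelson, D. P. Woodruff. On the exact space complexity of sketching and streaming small norms. *SODA*, 2010.

[16] J. Leskovec, A. Rajaraman, J. D. Ullman. *Mining of Massive Datasets.* Cambridge University Press, 2020.

[17] P. Li, A. C. König. $b$-Bit minwise hashing. *WWW*, 2010.

[18] H. Lin, H.-A. Nguyen, W. Swartworth, D. P. Woodruff. Unbiased insights: optimal streaming algorithms for $\ell_p$ sampling, the forget model, and beyond. arXiv:2508.07067, 2025.

[19] Y. P. Liu, H.-A. Nguyen, N. G. Singer, D. P. Woodruff. Streaming complexity separations for dense and sparse graphs. arXiv:2605.09814, 2026.

[20] M. Mitzenmacher, R. Pagh, N. Pham. Efficient estimation for high similarities using odd sketches. *WWW*, 2014.

[21] M. Molinaro, D. P. Woodruff, G. Yaroslavtsev. Beating the direct sum theorem in communication complexity with implications for sketching. *SODA*, 2013.

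[22] R. Pagh, M. Stöckel, D. P. Woodruff. Is min-wise hashing optimal for summarizing set intersection? *PODS*, 2014.

[23] A. Pavan, S. Chakraborty, N. V. Vinodchandran, K. S. Meel. On the feasibility of forgetting in data streams. *PODS*, 2024.

[24] Q. Xiao, S. Yang, P. Li, K. Li, L. Wen. Multi-resolution odd sketch for mining extended Jaccard similarity of dynamic streaming sets. *IEEE Trans. Netw. Sci. Eng.*, 2023.

[25] K. Yi, H. Yu, J. Yang, G. Xia, Y. Chen. Efficient maintenance of materialized top-$k$ views. *ICDE*, 2003.

## A Further Related Work

*Insertion-Only Sketches.* Bitmaps at several sampling rates are a classical tool for distinct counting [6], and $O(\varepsilon^{-2}+\log N)$ bits suffice for that problem with constant success probability [14]. Liu et al. [19] estimate Jaccard similarity with constant update time in $O(\alpha^{-1}\varepsilon^{-2}+\log N)$ bits, provided that $|A\cup B|\ge\alpha N$. These sketches do not support deletions.

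*Recovery in Databases.* Yi et al. [25] maintain top-$k$ views with a buffer of variable size and occasional refills from the base table. Their refills play the role of recovery queries. Their analysis concerns buffers of stored tuples, whereas Theorem 5.3 applies to every representation.
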